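# Feedback control of two-dimensional falling films in the Navier–Stokes equations: local stabilisation for generic periods, and two obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Injection and suction through the wall, driven by measurements of the interface height, can suppress waves on a falling film in long-wave models and in simulations. We study this mechanism rigorously for the two-dimensional free-surface Navier–Stokes equations with surface tension. Take any Reynolds number, capillary number and inclination, and any streamwise period outside a discrete set. We prove that one slot and one point measurement of the height, linked by a finite-dimensional linear controller, make the uniform film locally exponentially stable in the full nonlinear equations. We also prove two obstructions. First, at large Reynolds number and in long domains, every static, translation-invariant linear height feedback leaves the film linearly unstable, contrary to the predictions of the Benney and weighted-residual models. Second, for special parameter values there is a growing linear mode that no injection profile can influence, so the exceptional periods cannot be dispensed with.

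## I. Introduction

A layer of viscous liquid on a wall inclined at an angle $\theta$ has a steady state of uniform thickness, the Nusselt flow. Benjamin [1] and Yih [2] showed that long waves grow on it once the Reynolds number $R$ exceeds $\frac54\cot\theta$. Such waves are undesirable in coating processes, and it is natural to try to remove them by feedback.

Thompson, Gomes, Pavliotis and Papageorgiou [3] proposed to do so by injecting and withdrawing fluid through the wall in response to the observed film height. They showed that a proportional law with sufficiently large gain linearly stabilises the Benney and weighted-residual models at any $R$. Their Navier–Stokes computations, however, showed a turning point in the stability boundary. For localised actuators and observers they built dynamic controllers on the Benney equation, and found that these could fail on the weighted-residual model. This leaves two questions. Do the simple laws survive the passage to the Navier–Stokes equations? Can the true flow be stabilised using only a few slots and a few height measurements?

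Later work tested controls designed on reduced models in direct numerical simulation. It covers proportional laws [4], linear-quadratic regulators [5], restricted observations [6, 7] and three-dimensional films [8]. In all of these studies the evidence for the Navier–Stokes equations is numerical. The designs in [5, 8] also need more actuators as $R$ increases.

Rigorous results are available for related flows. Barbu [9] and Munteanu [10] stabilised rigid channel flow using wall-normal controls. Badra and Takahashi [11] gave a general treatment of the Fattorini–Hautus test for parabolic systems. The closest result is that of Krstic [12], who stabilised the linearised two-fluid channel by feedback of the full state, using both velocity components along an entire wall. For the film, only the normal velocity is actuated and only the height is observed. A mode can then be hidden from the controller without having zero Cauchy data, so unique continuation does not verify the test. We shall see that the test can in fact fail.

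In Sec. II we formulate the problem and derive the transfer function from injection to height. In Sec. III we show that, for fixed capillary number and inclination and all large $R$, there is a band of long waves that no static gain stabilises (Theorem 1). We then find parameters at which a growing mode is unaffected by any injection (Theorem 2). Sec. IV contains the main result (Theorem 3): for all values of the physical parameters, and all periods outside a discrete set, one actuator and one height observer locally stabilise the nonlinear two-dimensional flow. We conclude in Sec. V, and two technical lemmas are proved in the appendices.

## II. Governing equations

### A. Navier–Stokes equations

We use the scaling of [3], with Reynolds number $R>0$, capillary number $C>0$ and $0<\theta<\pi$. In $0<y<h(x,t)$, the velocity $\mathbf u=(u,v)$ and the pressure $p$ satisfy

$$R(\mathbf u_t+\mathbf u\cdot\nabla\mathbf u)=-\nabla p+\Delta\mathbf u+(2,-2\cot\theta),\qquad \nabla\cdot\mathbf u=0. \tag{1}$$

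The control $F$ enters at the wall:

$$u=0,\qquad v=F(x,t)\qquad\text{at }y=0. \tag{2}$$

At $y=h$ we have

$$\begin{gathered}h_t=v-uh_x,\qquad (v_x+u_y)(1-h_x^2)+2h_x(v_y-u_x)=0,\\ p-\frac{2\,[v_y+u_xh_x^2-h_x(v_x+u_y)]}{1+h_x^2}=-\frac{h_{xx}}{C(1+h_x^2)^{3/2}}.\end{gathered} \tag{3}$$

The Nusselt flow is $h=1$, $u=U(y)=y(2-y)$, $v=0$, $p=2(1-y)\cot\theta$, with $F=0$.

### B. Formulation in a fixed domain

Let $\mathbb T=\mathbb R/L\mathbb Z$, $\Omega=\mathbb T\times(0,1)$ and $\eta=h-1$. Following Beale [13], we put

$$\tilde\eta=y\,e^{(y-1)|\partial_x|}\eta,\qquad J=1+\tilde\eta_y,$$

and map $\Omega$ to the fluid domain by $(x,y)\mapsto(x,y+\tilde\eta)$. Let $\tilde u,\tilde v,q$ be the differences between $u,v,p$ and the Nusselt expressions, all evaluated at the image point. Set $w=(J\tilde u,\ \tilde v-\tilde\eta_x\tilde u)$. For small $\eta$, equations (1)–(3) become

$$\begin{aligned}&R(w_t+Uw_x+U'w_2e_1)-\Delta w+\nabla q=f,\qquad \nabla\cdot w=0&&\text{in }\Omega,\\&\partial_yw_1+\partial_xw_2-2\eta=g_1&&\text{at }y=1,\\&q-2\partial_yw_2-2\eta\cot\theta+\eta_{xx}/C=g_2&&\text{at }y=1,\\&\eta_t+\eta_x-w_2=g_3&&\text{at }y=1,\\&w=(0,F)&&\text{at }y=0.\end{aligned} \tag{4}$$

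Here $(f,g_1,g_2,g_3)=\mathcal N(w,q,\eta)$ collects the nonlinear terms. The linearised problem is (4) with these terms set to zero.

Let $X^j=\{\phi:\phi,\phi_x\in H^j(\Omega)\}$ and $H^s=H^s(\mathbb T)$. We write $L^2X$ for $L^2(0,\infty;X)$, and similarly for other norms in time. The space $\mathbb E_\rho$ consists of the triples $(w,q,\eta)$ with $\nabla\cdot w=0$ and

$$e^{\rho t}(w,q,\eta)\in(H^1X^0\cap L^2X^2)\times L^2X^1\times(H^1H^{5/2}\cap L^2H^{7/2}).$$

The space $\mathbb F_\rho$ consists of the data with

$$e^{\rho t}(f,g_1,g_2,g_3)\in L^2X^0\times(H^{1/4}H^1\cap L^2H^{3/2})\times L^2H^{3/2}\times L^2H^{5/2}.$$

By the trace theorems [14], the left side of (4) maps $\mathbb E_\rho$ to $\mathbb F_\rho$. Moreover, the $\mathbb E_\rho$ norm bounds $\sup_te^{\rho t}(\|w\|_{X^1}+\|\eta\|_{H^3})$.

**Lemma 1.** *For $\rho\ge0$, $\mathcal N$ maps a neighbourhood of zero in $\mathbb E_\rho$ to $\mathbb F_\rho$, with $\mathcal N(0)=0$ and*

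$$\|\mathcal N(W)-\mathcal N(W')\|\lesssim(\|W\|+\|W'\|)\,\|W-W'\|.$$

The proof is in Appendix B.

### C. Normal modes and the transfer function

For perturbations proportional to $e^{ikx+\lambda t}$, put

$$\mu=R(\lambda+ik),\quad \beta=kR,\quad \sigma=2\cot\theta+k^2/C,\quad V(y)=\mu-i\beta(1-y)^2.$$

We reuse $u,v,p,\eta$ for the amplitudes. They satisfy

$$u''=(k^2+V)u+RU'v+ikp,\qquad v'=-iku,\qquad p'=-iku'-(k^2+V)v, \tag{5}$$

$$v(1)=\mu\eta/R,\qquad u'(1)=2\eta-ikv(1),\qquad p(1)=\sigma\eta-2iku(1). \tag{6}$$

A solution of (5)–(6) is determined by the pair $(u(1),\eta)$. Let solutions 1 and 2 correspond to the pairs $(1,0)$ and $(0,1)$, and define

$$N=u_1(0),\quad I=\int_0^1u_1\,dy,\quad M=-u_2(0),\quad Y=v_2(0),\quad D=NY+ikMI. \tag{7}$$

These are entire functions of $(\mu,k)$.

Since $v_1(0)=ikI$, the wall conditions read $Nu(1)-M\eta=0$ and $ikIu(1)+Y\eta=F$. Hence

$$Nu(1)=M\eta,\qquad D\eta=NF. \tag{8}$$

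The uncontrolled eigenvalues are therefore the zeros of $D$, and the transfer function from $F$ to $\eta$ is $N/D$.

At $k=0$ we have $u_1=\cosh(\sqrt\mu(1-y))$, $u_2=-U'$ and $v_2=\lambda$, so that

$$N=\cosh\sqrt\mu,\quad I=\frac{\sinh\sqrt\mu}{\sqrt\mu},\quad M=2,\quad Y=\lambda,\quad D=\lambda\cosh\sqrt\mu. \tag{9}$$

We also need an estimate at high frequencies. Put

$$\rho_0=\frac{\pi^2}{4R},\qquad K=(1+k^2)^{1/2},\qquad \Lambda=(|\lambda|+K^2)^{1/2}.$$

**Lemma 2.** *There is $r_0=r_0(R,C,\theta)$ with the following property. Let $k$ be real, $\Re\lambda\ge-\rho_0$ and $|\lambda|+|k|\ge r_0$. Then (4), with $\partial_t=\lambda$, $\partial_x=ik$ and given data, has a unique solution. With norms in $L^2(0,1)$,*

$$\begin{aligned}&\Lambda^2\|w\|+\|w''\|+K\|q\|+\|q'\|+(|\lambda|+K)K^{3/2}|\eta|\\&\qquad\lesssim\|f\|+\Lambda^{1/2}|g_1|+K^{1/2}|g_2|+K^{3/2}|g_3|+\Lambda^2|F|.\end{aligned} \tag{10}$$

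*In this region $D\ne0$, and*

$$|N/D|\lesssim K/(|\lambda|+K). \tag{11}$$

The proof is in Appendix A.

### D. Choice of controls

A static, translation-invariant linear height feedback acts on each Fourier mode as

$$F=-\alpha(k)\eta,\qquad \alpha(k)\in\mathbb C. \tag{12}$$

This class includes the proportional and phase-shifted distributed laws of [3]. The closed-loop eigenvalues are the zeros of $D+\alpha N$.

A dynamic controller with one actuator of shape $\Psi$ and one observer at $x_0$ has the form

$$\dot z=A_cz+B_c\,\eta(x_0,t),\qquad b=C_cz,\qquad F(x,t)=b(t)\Psi(x), \tag{13}$$

where $z(t)\in\mathbb R^d$ and $A_c,B_c,C_c$ are constant real matrices.

## III. Limits on the effect of distributed controls

### A. The long-wave limit at fixed $kR$

In terms of $\bar v=Rv$, $P=ikp$ and $S=k\sigma$, equations (5)–(6) become

$$\begin{gathered}u''=(k^2+V)u+U'\bar v+P,\qquad \bar v'=-i\beta u,\qquad P'=k^2u'-\frac{ik^2}{\beta}(k^2+V)\bar v,\\ \bar v(1)=\mu\eta,\qquad u'(1)=2\eta-\frac{ik^2}{\beta}\bar v(1),\qquad P(1)=iS\eta+2k^2u(1).\end{gathered} \tag{14}$$

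In this section we regard $\beta>0$, $k$ and $S$ as independent parameters. The functions $N,I,M,RD$ are entire in $\mu$ and jointly continuous in all variables, including at $k=0$. We can write $M=M_0-iSQ$, where $M_0$ and $Q$, like $N$ and $I$, are independent of $S$.

Put $s=1-y$ and $a=\beta^{1/2}e^{-i\pi/4}$, so that $a^2=-i\beta$. At $k=0$ the function $P$ is constant, and a solution with $\bar v=u'=0$ at the surface satisfies

$$u_{ss}=(\mu+a^2s^2)u-2a^2s\int_0^su\,dt+P,\qquad u_s|_{s=0}=0. \tag{15}$$

The solution with $u|_{s=0}=1$ and $P=0$ has value $N$ at $s=1$ and integral $I$. The solution with $u|_{s=0}=0$ and $P=1$ has value $Q$ at $s=1$.

If also $S=0$, solution 2 is $u=-U'$, $\bar v=V$, $P=0$. Therefore

$$M_0=2,\qquad RD=(\mu+a^2)N-2a^2I\qquad\text{at }k=S=0. \tag{16}$$

We work in the disc

$$\mu=a(1+4\nu),\qquad |\nu|\le\tfrac18,$$

on which $\Re\mu\ge|a|/5$. We normalise by the nonvanishing factor $Z=2\sqrt\pi\,a^{\nu-1/2}e^{a/2}$.

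**Lemma 3.** *Let $k=0$ and $\beta\to\infty$. Uniformly in the disc,*

$$\frac NZ=\frac1{\Gamma(\nu)}+O(|a|^{-1}),\qquad \frac{aI}Z=\frac1{\Gamma(\nu)}+O(|a|^{-1}),\qquad |Q|\le e^{|a|/2+3|a|^{1/2}}. \tag{17}$$

*At $\nu=0$,*

$$N=O(|a|),\qquad Q=(\pi/8)^{1/2}a^{-3/2}e^{a/2}\,\big(1+O(|a|^{-1})\big). \tag{18}$$

In particular, $N$ has a zero near $\mu=a$, in the unstable half-plane. This zero comes from the shear-layer instability that Gérard-Varet and Dormy [15] found in the Prandtl equation at a critical point of the velocity profile. Here the critical point is the free surface. The reduction of the homogeneous equation (15) to Kummer functions is due to De Anna and Kortum [16], and we derive the form that we need.

*Proof.* We begin with a crude bound. Let $|a|\ge1$ and $B(s)=\exp(|a|s^2/2+3|a|^{1/2}s)$. Then

$$B''\ge(|a|^2s^2+9|a|)B,\qquad s\int_0^sB\,dt\le 2B/|a|.$$

Since $|\mu|\le3|a|/2$, comparison in the Volterra form of (15) gives $|u|\le B$ for both solutions under consideration. This proves the bound on $Q$ in (17). It also gives $u=O(e^{|a|/7})$ on $[0,\frac12]$, which is negligible against $|e^{a/2}|=e^{|a|/\sqrt8}$.

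Solutions of (15) are even and entire in $s$. Differentiating (15) shows that $\phi=su_s-u$ satisfies

$$\phi_{ss}-\frac2s\phi_s=su_{sss}-u_{ss}=(\mu+a^2s^2)\phi-P.$$

Hence $\chi=e^{as^2/2}\phi$ satisfies

$$\chi_{ss}-\Big(\frac2s+2as\Big)\chi_s-4a\nu\chi=-Pe^{as^2/2}, \tag{19}$$

and $u$ is recovered from

$$\frac{u(s)}s=2u(\tfrac12)+\int_{1/2}^st^{-2}e^{-at^2/2}\chi(t)\,dt. \tag{20}$$

For $P=0$, equation (19) is Kummer's equation in $\zeta=as^2$. The even solution with $\chi(0)=-1$ is $-{}_1F_1(\nu;-\frac12;\zeta)$. We use the standard expansion [17, §13.7]

$${}_1F_1(\nu;-\tfrac12;\zeta)=-2\sqrt\pi\,e^\zeta\zeta^{\nu+1/2}\Big(\frac1{\Gamma(\nu)}+O(|\zeta|^{-1})\Big),$$

valid as $\zeta\to\infty$ with $\arg\zeta=-\pi/4$, uniformly for $|\nu|\le\frac18$. Substituting in (20) and integrating the main term by parts, we find for $\frac12\le s\le1$ that

$$u(s)=2\sqrt\pi\,a^{\nu-1/2}s^{2\nu-1}e^{as^2/2}\Big(\frac1{\Gamma(\nu)}+O(|a|^{-1})\Big)+O(e^{|a|/7}).$$

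Evaluating at $s=1$ gives the formula for $N$ in (17), and one more integration gives that for $I$. At $\nu=0$ this solution is

$$u=e^{-as^2/2}+as\int_0^se^{-at^2/2}\,dt,$$

so $N=O(|a|)$.

For $P=1$ and $\nu=0$, we have $\chi(0)=0$, and (19) has the unique odd solution

$$\chi_s=se^{as^2/2}+as^2e^{as^2}\int_0^se^{-at^2/2}\,dt.$$

For $s\ge\frac12$ the integral equals $(\pi/2a)^{1/2}+O(e^{-\Re a/8})$. Thus

$$\chi=(\pi/8a)^{1/2}\,se^{as^2}\big(1+O(|a|^{-1})\big)+O(|a|e^{\Re a/4}),$$

and (20) gives the formula for $Q$ in (18). ∎

### B. Static height feedback

**Theorem 1.** *There is an absolute constant $\beta_*>0$ such that, for every $C$ and $\theta$, the following holds for all sufficiently large $R$. If $\beta_*\le kR\le2\beta_*$ and $\alpha$ is any complex number, then the linearised problem with $F=-\alpha\eta$ has an eigenvalue with*

$$\Re\lambda\ge\tfrac15(k/R)^{1/2}.$$

*For these $R$, every law (12) therefore leaves the film linearly unstable, both on the infinite plane and for each period $L\ge2\pi R/\beta_*$.*

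*Proof.* We have the identity

$$\frac{R(D+\alpha N)}{aZ}=(4\nu+\xi)\frac NZ+e,$$

where

$$\xi=a-1+\frac{R\alpha}a,\qquad e=\frac{RD-(\mu+a^2-2a)N}{aZ}.$$

The remainder $e$ does not depend on $\alpha$. By (16) and (17), at $k=S=0$ it equals $2(N-aI)/Z=O(|a|^{-1})$.

Let $c_0>0$ be the minimum of $|1/\Gamma|$ on the two circles $|\nu|=\frac1{16}$ and $|\nu|=\frac18$. Choose $\beta_*$ so that, at $k=S=0$ and for $\beta\ge\beta_*$, both $|e|$ and $|N/Z-1/\Gamma(\nu)|$ are at most $c_0/20$ in the disc.

Now fix $C$ and $\theta$, and let $R\to\infty$. Then $k=\beta/R$ and $S=2k\cot\theta+k^3/C$ tend to zero, uniformly for $\beta\in[\beta_*,2\beta_*]$. For large $R$, both errors are therefore at most $c_0/10$.

Whatever the value of $\xi$, we have $|4\nu+\xi|\ge\frac18$ throughout one of the two circles. On that circle,

$$\Big|\frac{R(D+\alpha N)}{aZ}-\frac{4\nu+\xi}{\Gamma(\nu)}\Big|\le\frac9{10}c_0|4\nu+\xi|<\Big|\frac{4\nu+\xi}{\Gamma(\nu)}\Big|.$$

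The comparison function vanishes at $\nu=0$. By Rouché's theorem, $D+\alpha N$ has a zero in the disc, and there $\Re\lambda=\Re\mu/R\ge|a|/(5R)$.

Finally, if $L\ge2\pi R/\beta_*$, some multiple of $2\pi/L$ lies in the stated band. ∎

Proportional control thus has a finite ceiling in Reynolds number, however large the gain. This is consistent with the turning point computed in [3], and neither of the long-wave models used there has such a ceiling.

### C. Modes that no injection can influence

**Theorem 2.** *There are absolute constants $R_1,c_1,c_2>0$ with the following property. For each $R\ge R_1$ there exist $k$, $\sigma_*$ and $\lambda$ with*

$$c_1\le kR\le c_2,\qquad c_1\le\sigma_*/R\le c_2,\qquad \Re\lambda>0,$$

*such that, whenever $2\cot\theta+k^2/C=\sigma_*$ and $L$ is a multiple of $2\pi/k$, the following hold.*

*(a) There is a bounded linear functional $\ell(w,\eta)$ on $L^2(\Omega)^2\times L^2(\mathbb T)$ such that every solution of the linearised problem satisfies $\ell(t)=e^{\lambda t}\ell(0)$, whatever the control $F$. The functional is nonzero on some divergence-free initial state whose velocity vanishes at the wall.*

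*(b) There is no constant $c$ such that every such initial state, of sufficiently small size $\varepsilon$ in $X^1\times H^3$, admits a control $F$ and a solution of the nonlinear problem with $\mathbb E_0$ norm at most $c\varepsilon$.*

For any fixed $\theta$ and large $R$, the condition on $\sigma_*$ is met by some $C>0$. For any fixed $C$ and large $R$, it is met by some $\theta\in(0,\pi/2)$.

*Proof.* We first find a common zero of $N$ and $M$. For $k=0$ and large $\beta$, (17) and Rouché's theorem show that $N/Z$ has exactly one zero $\nu_0$ in the disc, and that this zero is simple. The function $N/[Z(\nu-\nu_0)]$ has no zeros and is bounded below on the boundary of the disc, so it is bounded below inside. By (18),

$$|\nu_0|\lesssim|N/Z|_{\nu=0}\lesssim|a|^{3/2}e^{-|a|/\sqrt8}.$$

Since $\frac12-\frac1{\sqrt8}<\frac16$, Cauchy's estimate and (17) give $Q(\nu_0)-Q(0)=O(e^{|a|/6})$. The formula for $Q$ in (18) therefore also holds at $\nu_0$.

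At $\nu_0$, the function $M$ vanishes precisely when $S$ equals

$$S_*:=\frac{M_0}{iQ}=-i\,(32/\pi)^{1/2}a^{3/2}e^{-a/2}\big(1+O(|a|^{-1})\big).$$

The argument of $S_*$ is $(\beta/8)^{1/2}-7\pi/8+o(1)$. We can thus fix an interval $[\beta_1,\beta_2]$ on which $\Re S_*>0$, and at whose ends $\Im S_*$ has opposite signs.

The simple zero $\nu_0$, and with it $S_*=M_0/(iQ)$, depends continuously on $(\beta,k)$ for $\beta\in[\beta_1,\beta_2]$ and small $k$. The strict inequalities therefore persist when $k=\beta/R$ and $R$ is large. By the intermediate value theorem, $S_*$ is real at some $\beta\in[\beta_1,\beta_2]$, and there it lies between two absolute positive constants. Taking $\sigma_*=S_*/k$ gives $N=M=0$ at a point with $\Re\lambda>0$.

We next construct $\ell$. Let $\mathcal T_k(\lambda)$ be the map $(w,q,\eta)\mapsto(f,g_1,g_2,g_3)\in L^2(0,1)^2\times\mathbb C^3$ defined by (4) at this wavenumber. Its domain consists of triples in $H^2(0,1)^2\times H^1(0,1)\times\mathbb C$ with $w$ divergence-free and $w(0)=0$. By Lemma 2 it is invertible for large positive $\lambda$. A change of $\lambda$ is a compact perturbation, so it is always Fredholm of index zero.

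Dropping the condition $w_2(0)=0$ raises the index to one. When $N=M=0$, the enlarged operator has a two-dimensional kernel, spanned by solutions 1 and 2. Its range is therefore annihilated by a nonzero bounded functional $\mathcal L$. Apply it to the $k$th Fourier coefficient and set

$$\ell(w,\eta)=\mathcal L(Rw,0,0,\eta).$$

Every solution of (4), for any $F$, then satisfies

$$\dot\ell=\lambda\ell+\mathcal L(f,g_1,g_2,g_3). \tag{21}$$

On the original domain we have $\mathcal L\mathcal T_k(\lambda')=(\lambda'-\lambda)\ell$, and $\mathcal T_k(\lambda')$ is onto for large $\lambda'$. Hence $\ell$ does not vanish identically there. Taking a real or imaginary part gives a real state with $\ell\ne0$. This proves (a).

For a solution as in (b), $\ell(t)$ is bounded. By (21) and Lemma 1,

$$\ell(0)=-\int_0^\infty e^{-\lambda t}\,\mathcal L(\mathcal N)\,dt=O(\varepsilon^2).$$

This is false for small multiples of a fixed state with $\ell\neq0$. ∎

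## IV. Applying controls via one actuator and one observer

Write $k_n=2\pi n/L$ and $\Psi=\sum_n\Psi_ne^{ik_nx}$, and let $r_0$ be as in Lemma 2.

**Theorem 3.** *For every $R>0$, $C>0$ and $\theta\in(0,\pi)$ there is a set $\mathcal E\subset(0,\infty)$, with finitely many points in each bounded interval, for which the following holds.*

*Let $L\notin\mathcal E$, $0<\rho<\pi^2/(4R)$ and $x_0\in\mathbb T$. Let $\Psi$ be smooth and real, with $\Psi_n\ne0$ whenever $|k_n|<r_0$. Then there are a controller (13) and constants $\delta,c>0$ such that, if*

$$\varepsilon:=\|w_0\|_{X^1}+\|\eta_0\|_{H^3}+|z_0|\le\delta,\qquad\nabla\cdot w_0=0,\qquad w_0|_{y=0}=(0,C_cz_0\Psi),$$

*the nonlinear system (1)–(3), (13) has a global solution with these initial values. This solution has $\mathbb E_\rho$ norm at most $c\varepsilon$, is unique among small solutions in that class, and satisfies*

$$\|w(t)\|_{X^1}+\|h(t)-1\|_{H^3}+|z(t)|\le c\,\varepsilon\,e^{-\rho t}.$$

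The condition on $\Psi$ holds for every nonzero, nonnegative profile supported in a slot of width less than $\pi/r_0$. The slot and the observer can be placed anywhere. Theorem 2(b) shows that $\mathcal E$ cannot always be empty.

The threshold $\pi^2/(4R)$ cannot be raised. Indeed,

$$h=1,\qquad v=0,\qquad u=U+\varepsilon e^{-\pi^2t/(4R)}\sin(\pi y/2)$$

is an exact solution with $F=0$, and no height measurement detects it.

### A. Choice of the period

Let $N_n(\lambda)$ and $D_n(\lambda)$ denote $N$ and $D$ at wavenumber $k_n$. We define $\mathcal E$ to be the set of periods for which the following property fails.

> **(H)** If $\Re\lambda>-\rho_0$ and $D_n(\lambda)=0$, then $N_n(\lambda)\ne0$, and $D_{n'}(\lambda)\ne0$ for all $n'\ne n$.

We show that $\mathcal E$ is discrete by continuing the spectrum to $k=0$, where it is explicit. Analytic dependence on the domain was used in a similar spirit by Lions and Zuazua [18]. We must first prevent zeros from escaping to infinity during the continuation.

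**Lemma 4.** *Given $k_{\max}$, for all sufficiently large integers $j$, neither $N$ nor $D$ vanishes when $|\mu|=(j\pi)^2$ and $k\in[-k_{\max},k_{\max}]$.*

*Proof.* Suppose that one of them vanishes. Then (5)–(6) has a nontrivial solution with $u(0)=0$ and $v(y_0)=0$. Here $y_0=1$ if $N=0$, and $y_0=0$ if $D=0$. We use supremum norms and put $\Theta=j\|u\|+\|u'\|$.

From $v'=-iku$ and (6),

$$\|v\|+|\eta|+|u'(1)|+|p(1)|\lesssim\|u\|.$$

Equation (5) gives $p''-k^2p=-2ikRU'v$ and $p'(y_0)=-iku'(y_0)$. Hence $\|p\|_{C^2}\lesssim\Theta$.

It follows that $\hat u=u+ikp/\mu$ satisfies

$$\hat u''-\mu\hat u=O(\Theta/j),\qquad \hat u'(1)=O(\Theta/j),\qquad \hat u(0)=O(\Theta/j^2).$$

On the circle we have $|\cosh\sqrt\mu|\gtrsim e^{|\Re\sqrt\mu|}$. The Green function of this Dirichlet–Neumann problem is therefore $O(1/j)$, with derivative $O(1)$, and

$$j\|\hat u\|+\|\hat u'\|\lesssim\|\hat u''-\mu\hat u\|+|\hat u'(1)|+j|\hat u(0)|\lesssim\Theta/j.$$

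Thus $\Theta\lesssim\Theta/j$. For large $j$ this forces $u=0$, and then $\eta=0$, which is a contradiction. ∎

**Lemma 5.** *Each zero of $D$ at $k=0$ is simple, and continues to an analytic branch $\lambda(k)$ with $\lambda'(0)\ne0$.*

*Proof.* By (9), the zeros are simple and lie at $\lambda=0$ and at $\mu=-m^2$, where $m=(j+\frac12)\pi$ and $j\ge0$. Since $Y=\lambda+ik+ik\int_0^1u_2\,dy=\lambda+O(k^2)$, the first branch is $\lambda=-2ik+O(k^2)$.

For the other branches, note that at fixed $R$ solution 1 obeys (15) with $P=0$, up to terms of order $k^2$. Put $\mu=-m^2+\delta\mu$ and $u_1=\cos ms+\delta u$. To first order,

$$\delta u_{ss}+m^2\delta u=(\delta\mu-i\beta s^2)\cos ms+\frac{2i\beta s}m\sin ms,$$

with zero Cauchy data at $s=0$. Since $\cos m=0$, variation of constants gives

$$\delta N=\frac{\sin m}m\Big[\frac{\delta\mu}2-i\beta\Big(\frac16-\frac3{4m^2}\Big)\Big].$$

To first order, the equation $D=0$ reads $-(m^2/R)\,\delta N+2ik\sin m/m=0$. Hence $\delta\mu=i\beta\big(\frac13+\frac5{2m^2}\big)$, and

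$$\lambda'(0)=-i\Big(\frac23-\frac5{2m^2}\Big).$$

This is nonzero because $\pi^2/4<15/4<9\pi^2/4$. ∎

**Proposition 6.** *The set $\mathcal E$ has finitely many points in each bounded interval.*

*Proof.* By Lemma 2, only zeros with $|\lambda|+|k_n|<r_0$ matter. For $n=0$ the only zero with $\Re\lambda>-\rho_0$ is $\lambda=0$, where $N_0=1$. Thus (H) holds for $L\le2\pi/r_0$. On any remaining bounded range of $L$, the number $\kappa=2\pi/L$ lies in a compact interval $[0,\kappa_1]$, and only finitely many $n$ matter.

A failure of (H) gives a common zero, in $|\mu|\le Rr_0$, of one of the following pairs $(f,g)$:

$$\begin{aligned}&\text{(i)}&&f=N(\mu,n\kappa),&&g=(MI)(\mu,n\kappa),&&n\ne0;\\&\text{(ii)}&&f=D(\mu,n\kappa),&&g=D(\mu+iR(n'-n)\kappa,\,n'\kappa),&&n'\ne n.\end{aligned}$$

For (i) we have used $D=NY+ikMI$.

By Lemma 4, there is a circle enclosing this disc on which $f\neq0$ for all $\kappa\in[0,\kappa_1]$. Let $\mu_j(\kappa)$ be the zeros of $f$ inside the circle, counted with multiplicity. The product

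$$\mathcal R(\kappa)=\prod_jg(\mu_j(\kappa),\kappa)$$

is holomorphic near $[0,\kappa_1]$. This is because it is a polynomial in the power sums $\frac1{2\pi i}\oint g^l\,(f_\mu/f)\,d\mu$.

In case (i), (9) shows that $\mathcal R(0)\ne0$. In case (ii), let $\kappa>0$ be small. Each zero of $f$ inside the circle is then $\lambda(n\kappa)$ for one of finitely many branches from Lemma 5. The only nearby zero of $g$ is $\lambda(n'\kappa)$ on the same branch. These two points differ because $\lambda'(0)\neq0$, so $\mathcal R(\kappa)\ne0$.

In both cases $\mathcal R\not\equiv0$, so $\mathcal R$ has finitely many zeros in $[0,\kappa_1]$. ∎

### B. Construction of the dynamic controller

We now assume the hypotheses of Theorem 3 and put $\mathbb H=\{\Re\lambda\ge-\rho\}$. The transfer function from the amplitude $b$ to the observation $\omega=\eta(x_0)$ is

$$G(\lambda)=\sum_n\Psi_ne^{ik_nx_0}\frac{N_n(\lambda)}{D_n(\lambda)}.$$

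By (11), the tail of this series converges uniformly on $\mathbb H$, and $G\to0$ at infinity. By (H) and the condition on $\Psi$, the poles of $G$ in $\mathbb H$ are exactly the zeros of the functions $D_n$ there. There are finitely many of them, and they include $\lambda=0$.

We use the classical design by rational approximation and small gain [19]. Write $G=n_u/d_u+G_s$, where $n_u/d_u$ is the sum of the principal parts, in lowest terms. The polynomials are real, $d_u$ is monic of some degree $l\ge1$, and $\deg n_u<l$. Bézout's identity gives real polynomials $n_c,d_c$ with $\deg n_c<\deg d_c=l$ and

$$d_cd_u-n_cn_u=\Pi:=(\lambda+\rho+1)^{2l}.$$

The variable $(\lambda+\rho+1)^{-1}$ maps $\mathbb H\cup\{\infty\}$ onto a closed disc, on which $G_s$ is continuous and holomorphic in the interior. We can therefore approximate $G_s$ uniformly by a real polynomial $G_r$ in this variable with no constant term. Since $n_cd_u/\Pi$ is bounded on $\mathbb H$, we can arrange that

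$$|n_cd_u(G_s-G_r)|<|\Pi|\qquad\text{on }\mathbb H. \tag{22}$$

The controller is

$$b=\frac{n_c}{d_c}\,e,\qquad e=\omega-G_rb.$$

Realise $n_c/d_c$ in observable canonical form, and realise $G_r$ using a matrix whose only eigenvalue is $-\rho-1$. Together these give a system of the form (13).

**Lemma 7.** *The linearised closed loop has no eigenvalue in $\mathbb H$.*

*Proof.* Consider a solution proportional to $e^{\lambda t}$ with $\lambda\in\mathbb H$. We claim that

$$d_cb=n_ce,\qquad d_ue=[\,n_u+d_u(G_s-G_r)\,]\,b.$$

The first equation comes from the controller. Away from the poles of $G$, the second is equivalent to $\omega=Gb$. At a pole, some $D_n$ vanishes, and (8) gives $N_n\Psi_nb=0$. Hence $b=0$, and both sides of the second equation vanish.

The determinant of these two equations is $\Pi-n_cd_u(G_s-G_r)$, which is nonzero by (22). So $b=e=\omega=0$. The controller state then vanishes, because one block is observable and the other has no eigenvalue in $\mathbb H$.

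The fluid state is now an uncontrolled solution. By (H), it involves at most one wavenumber $k_n$. The condition $\omega=0$ then gives $\eta=0$. Since $N_n\neq0$, equation (8) gives $u(1)=0$, so the fluid state vanishes too. ∎

### C. Nonlinear stability

*Proof of Theorem 3.* Let $\mathcal T(\lambda)$ be the operator obtained from (4) and (13) by replacing $\partial_t$ with $\lambda$, where we also allow forcing in the equation for $z$. It acts from

$$\mathcal X=\{(w,q,\eta,z)\in X^2\times X^1\times H^{7/2}\times\mathbb C^d:\ \nabla\cdot w=0,\ \ w|_{y=0}=(0,C_cz\Psi)\}$$

to $\mathcal Y=X^0\times H^{3/2}\times H^{3/2}\times H^{5/2}\times\mathbb C^d$.

We claim that $\mathcal T(\lambda)$ is invertible for all $\lambda\in\mathbb H$, with the uniform bound

$$|\lambda|\big(\|w\|_{X^0}+\|\eta\|_{H^{5/2}}+|z|\big)+\|(w,q,\eta,z)\|_{\mathcal X}\lesssim\mathcal D, \tag{23}$$

where $\mathcal D=\|\text{data}\|_{\mathcal Y}+|\lambda|^{1/4}\|g_1\|_{H^1}$.

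For large $|\lambda|$, Lemma 2 applies to every Fourier mode. For given $b$, the fluid problem has a unique solution, with $\omega=Gb+O(\mathcal D)$. The controller equation gives $|\lambda||z|\lesssim|\omega|+\mathcal D$. Since $G$ is bounded, the loop closes uniquely, and $|\lambda||z|\lesssim\mathcal D$. Multiplying (10) by $K$ and summing squares over the modes proves (23).

A change of $\lambda$ perturbs $\mathcal T$ compactly, so $\mathcal T(\lambda)$ is Fredholm of index zero for every $\lambda$. By Lemma 7 it is invertible throughout $\mathbb H$. Its inverse is holomorphic and bounded on compact subsets, which completes the proof of (23).

Next we solve the linear evolution problem with data in $\mathbb F_\rho$ and controller forcing in $e^{-\rho t}L^2$. Extension by zero to $t<0$ is bounded in $H^{1/4}$. The Laplace transform, (23) and the Paley–Wiener theorem therefore give a unique solution with zero initial values. It lies in $\mathbb E_\rho\times e^{-\rho t}H^1$ and is bounded by the data.

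To include initial values, put $w^b=(0,C_cz_0\Psi)$, which is divergence-free. Let $\mathcal A$ be the self-adjoint Stokes operator with no slip at $y=0$ and zero traction at $y=1$. It commutes with $\partial_x$, its domain lies in $H^2(\Omega)$, and its form domain contains $w_0-w^b$ and the $x$-derivative of that field. Consider

$$w=e^{-t\mathcal A}(w_0-w^b)+w^b,\qquad q=0,\qquad \eta=e^{-t|\partial_x|}\eta_0,\qquad z=z_0.$$

After multiplication by a cutoff in time, these functions have norm $O(\varepsilon)$ in the solution space. They satisfy the wall condition and take the required initial values. Subtracting them reduces the problem to the previous case.

The linear closed loop thus has a unique solution, bounded by a constant times $\varepsilon+\|\text{data}\|_{\mathbb F_\rho}$. By uniqueness, it is real for real data. Map $W$ to the solution with data $\mathcal N(W)$. By Lemma 1, for small $\varepsilon$ this map is a contraction on a ball of radius $O(\varepsilon)$. Its fixed point is the required solution, and the same estimate gives uniqueness among small solutions. The pointwise decay follows from the trace bound in Sec. II B. ∎

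## V. Conclusion

For two-dimensional periodic films, wall injection based on the height alone can locally stabilise the full Navier–Stokes equations at any Reynolds number. Outside a discrete set of periods, one slot and one observer suffice, however many modes are unstable. The dynamics of those modes are carried by the internal state of the controller.

The transfer function also has unstable zeros at large Reynolds number, produced by the velocity maximum at the free surface. In long domains they defeat every static, translation-invariant linear height feedback. When one of them is also a zero of $M$, the corresponding linear mode is beyond the reach of any injection.

Theorem 3 is local, and we have not estimated its basin of attraction or the dimension of the controller. We have not treated three-dimensional films or domains with an inlet and outlet. Theorem 2 also leaves open whether a hidden mode can be reached through nonlinear interactions, using controls much larger than the disturbance.

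## Appendix A: Proof of Lemma 2

We first take $F=0$ and put $\lambda'=\lambda+ik$. Note that $|\lambda'|+K$ is comparable to $|\lambda|+K$.

*Step 1: prescribed traction.* Consider

$$R\lambda'w-\Delta w+\nabla q=f,\qquad \nabla\cdot w=0,\qquad w(0)=0,$$

with $w_1'+ikw_2=g_1$ and $q-2w_2'=g_2$ at $y=1$. The weak form is

$$R\lambda'(w,\phi)+E(w,\phi)=(f,\phi)+g_1\overline{\phi_1(1)}-g_2\overline{\phi_2(1)} \tag{A1}$$

for divergence-free $\phi$ with $\phi(0)=0$. Here $E(w,w)=\frac12\|\nabla w+\nabla w^T\|^2$.

Korn's inequality, applied to $e^{ikx}w(y)$ on a unit square, gives $E(w,w)\gtrsim\|w'\|^2+K^2\|w\|^2$ uniformly in $k$. If $|\lambda'|\ge2\rho_0$, then $|\arg\lambda'|\le2\pi/3$. Otherwise $K$ is large, provided that $r_0$ is large. In both cases

$$\big|R\lambda'\|w\|^2+E(w,w)\big|\gtrsim\Lambda^2\|w\|^2+\|w'\|^2.$$

We also have $|w_1(1)|^2\le2\|w\|\|w'\|$ and, by incompressibility, $|w_2(1)|^2\le K\|w\|^2$. The Lax–Milgram lemma therefore gives a unique solution, with

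$$\Lambda^2\|w\|+\Lambda\|w'\|\lesssim\mathcal D_0:=\|f\|+\Lambda^{1/2}|g_1|+K^{1/2}|g_2|.$$

The normal momentum equation, with $w_2''=-ikw_1'$, gives $\|q'\|\lesssim\mathcal D_0$. The normal stress condition then gives $\|q\|\lesssim\mathcal D_0$. The streamwise momentum equation gives $\|ikq-w_1''\|\lesssim\mathcal D_0$. Pair this last expression with $ikq$, integrate by parts once, and bound the boundary values using $\|\phi\|_\infty^2\lesssim\|\phi\|\|\phi\|_{H^1}$. This yields

$$K^2\|q\|^2\lesssim\mathcal D_0(\mathcal D_0+K\|q\|).$$

Hence $K\|q\|+\|w''\|\lesssim\mathcal D_0$.

*Step 2: the interface.* Replace $g_2$ by $g_2+\sigma\eta$, and impose $\lambda'\eta-w_2(1)=g_3$. Let $w^0$ be the solution from Step 1. Let $w^*$ be the solution with $f=0$, $g_1=0$ and $g_2=-1$, and put $\gamma=w_2^*(1)$. Then $w=w^0-\sigma\eta w^*$, and

$$(\lambda'+\sigma\gamma)\eta=g_3+w_2^0(1).$$

We claim that $|\lambda'+\sigma\gamma|\gtrsim|\lambda'|+K$. Step 1 gives $|\gamma|\lesssim1/K$, so $|\sigma\gamma|\lesssim K$. This proves the claim when $|\lambda'|\ge c_3K$ for a large constant $c_3$.

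In the remaining case, $K$ is large and $\sigma\gtrsim K^2$. In (A1) for $w^*$, take $\phi_2=\psi(K(1-y))$ and $\phi_1=i\phi_2'/k$, where $\psi$ is a smooth cutoff with $\psi(0)=1$. This gives $E(w^*,w^*)\gtrsim1/K$. Taking instead $\phi=w^*$ gives

$$\Re\gamma\ge E(w^*,w^*)-R\rho_0\|w^*\|^2\gtrsim1/K.$$

Therefore $\Re(\lambda'+\sigma\gamma)\gtrsim K$, which proves the claim.

Since $K^{3/2}|w_2^0(1)|\le K^2\|w^0\|\lesssim\mathcal D_0$, estimate (10) follows for this problem.

*Step 3: the remaining terms.* The terms omitted from (4) are $R(U-1)ikw+RU'w_2e_1$ in the interior and $2\eta$ in the tangential stress. As data, they have norm $O(K\|w\|+\Lambda^{1/2}|\eta|)$. This is a small multiple of the left side of (10) when $r_0$ is large, so a Neumann series restores them.

For $F\ne0$, subtract the divergence-free field $(0,F)$. This adds data of norm $O(\Lambda^2|F|)$ and proves (10). Uniqueness gives $D\neq0$.

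Finally, suppose that $F$ is the only datum. Then $\|w\|\lesssim|F|$, and

$$(\lambda+ik)\eta=F-ik\int_0^1w_1\,dy.$$

This proves (11) for $|\lambda|\ge2K$. For $|\lambda|\le2K$, (11) follows directly from (10). ∎

## Appendix B: Proof of Lemma 1

We have $(\tilde u,\tilde v)=(w_1/J,\ w_2+\tilde\eta_xw_1/J)$. The physical derivatives in $x$, $y$ and $t$ become

$$\partial_x-\frac{\tilde\eta_x}J\partial_y,\qquad\frac1J\partial_y,\qquad\partial_t-\frac{\tilde\eta_t}J\partial_y.$$

The extension $\eta\mapsto\tilde\eta$ gains half a derivative. The $\mathbb E_0$ norm therefore controls

- $w,\ \tilde\eta,\ \nabla\tilde\eta$ in $L^\infty X^1\cap L^2X^1$;
- $\nabla w,\ \nabla^2\tilde\eta$ in $L^\infty X^0\cap L^2X^1$;
- $\tilde\eta_t,\ \nabla\tilde\eta_t$ in $L^2X^1$;
- $w_t,\ \nabla^2w,\ \nabla q,\ \nabla^3\tilde\eta$ in $L^2X^0$.

One-dimensional Sobolev embedding in each variable shows that $X^1$ is a Banach algebra, and that it acts on $X^0$ by multiplication.

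Each term of $f$ is a coefficient analytic in $(y,\tilde\eta,\nabla\tilde\eta)$ multiplying an expression of one of two kinds. The first kind is one of $w_t,\nabla^2w,\nabla q,\nabla w,w$, and in that case the coefficient vanishes when $\tilde\eta=\nabla\tilde\eta=0$. The second kind is one of

$$\begin{gathered}\nabla^2\tilde\eta\,\nabla w,\quad\nabla^3\tilde\eta\,w,\quad\nabla^2\tilde\eta\,w,\quad(\nabla^2\tilde\eta)^2w,\quad w\nabla w,\quad\nabla^2\tilde\eta\,ww,\\ \tilde\eta_t\nabla w,\quad\nabla\tilde\eta_t\,w,\quad\tilde\eta_t\nabla^2\tilde\eta\,w.\end{gathered}$$

In every product, we can place one factor in $X^0$ and the others in $X^1$, with one factor in $L^2$ in time and the others in $L^\infty$. Hence $f\in L^2X^0$.

The kinematic remainder is $g_3=\eta^2\eta_x$, which lies in $L^2H^{5/2}$.

On $y=1$, the trace theorems [14] give

$$\eta,\nabla\tilde\eta,w\in\mathcal M:=H^{3/4}H^1\cap L^\infty H^{3/2},\qquad \eta,\nabla^2\tilde\eta,\nabla w\in\mathcal B:=H^{1/4}H^1\cap L^2H^{3/2}.$$

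The spaces $H^1$ and $H^{3/2}$ are algebras in $x$. In time, $H^{3/4}$ is an algebra that acts on $H^{1/4}$. Thus $\mathcal M$ is a Banach algebra acting on $\mathcal B$. By (3), each term of $g_1$ and $g_2$ is one of the listed elements of $\mathcal B$, multiplied by an analytic function of the listed elements of $\mathcal M$ that vanishes at zero. Hence $g_1,g_2\in\mathcal B$.

Expanding the coefficients in these algebras expresses $\mathcal N$ as a convergent power series from $\mathbb E_0$ to $\mathbb F_0$ with no constant or linear term. The same holds from $\mathbb E_\rho$ to $\mathbb F_\rho$, since the weight $e^{\rho t}$ can be placed on one factor of each product. The stated estimate follows. ∎
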